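# Sparsity in the forward-forward algorithm, from the first step to convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Layers trained with the forward-forward algorithm (Hinton, 2022) develop sparse, class-specific activations (Tosato et al., 2025). Yang (2023) gave an inequality on the current activations that decides whether one update increases sparsity. We prove that sparsity does emerge in a wide ReLU layer, with no assumption on the activations or the training trajectory.

- Theorem 1 evaluates Yang's criterion at initialization, in closed form in the data.
- Theorem 2 covers the whole of training, for the logistic loss and for Yang's loss capped at any level. Minibatch descent converges globally. The mean Hoyer sparsity of the positive data reaches at least $1-\sqrt q-o(1)$, where $q$ is an explicit geometric parameter of the data.
- Theorem 3 shows that wrong-label negatives with $C$ balanced classes give $q\le 1/C$ and disjoint class ensembles.
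- Theorem 4 shows that the cap cannot be removed.

## 1 Definition

### 1.1 Linear layer

A layer of width $n\ge2$ has weights $W\in\mathbb R^{n\times m}$ with rows $w_1,\dots,w_n$. Its activation on $x\in\mathbb R^m$ is
$$h(x)=(Wx)_+,$$
where $(\cdot)_+$ is the entrywise ReLU. Neuron $p$ *fires* on $x$ if $w_p\cdot x>0$. Unmarked norms are Euclidean or Frobenius.

### 1.2 Goodness

The goodness of $x$ is $g(x)=\|h(x)\|^2$. For a training input $x_i$ we write $h_i$ and $g_i$.

### 1.3 Sparsity

For $h\neq0$, the measure of Hoyer (2004) is
$$S(h)=\frac{\sqrt n}{\sqrt n-1}\Big(1-\frac{\|h\|_1}{\sqrt n\,\|h\|}\Big)\ \ge\ 1-\frac{\|h\|_1}{\sqrt n\,\|h\|}.\tag{1}$$

### 1.4 Forward-forward algorithm

The training list $x_1,\dots,x_M$, in which repetitions are allowed, is split into positive indices $I_+$ and negative indices $I_-$. The loss is
$$L=\sum_iL_i=L_++L_-,\qquad L_i=\ell_\pm(g_i)\ \text{ for } i\in I_\pm,\qquad L_\pm=\sum_{i\in I_\pm}L_i .$$

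An *epoch* partitions the list into minibatches and performs $W\leftarrow W-\eta\sum_{i\in\text{batch}}\nabla L_i(W)$ for each batch in turn. A *schedule* is any choice of partitions and orders, which may change between epochs. Full-batch descent is one such schedule. We write $W_t$ for the weights after $t$ epochs.

**Losses.** The *linear loss* of Yang (2023) is $\ell_\pm(g)=\mp g$. It is in general unbounded below.

We call a loss *saturating* if $\ell_\pm:[0,\infty)\to[0,\infty)$ are convex and $C^2$, if $\ell_+(0)>0=\ell_-(0)$, and if for some $K\ge1$
$$\ell_+/K\le-\ell_+'\le K,\qquad 1/K\le\ell_-'\le K,\qquad (1+g)\,\ell_\pm''(g)\le K.\tag{2}$$
We also require $\ell_\pm$ to be definable in the real exponential field. This holds for functions given on finitely many intervals by formulas in polynomials, $\exp$ and $\log$. There are two main examples.

- The *logistic loss* of Hinton, with any threshold $\theta$, is $\ell_+(g)=\log(1+e^{\theta-g})$ and $\ell_-(g)=\log(1+e^{g-\theta})-\log(1+e^{-\theta})$. The subtracted constant does not affect training.
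- The *capped linear loss*, with any cap $\theta\ge0$, is $\ell_-(g)=g$ and $\ell_+(g)=\int_g^\infty\chi(s-\theta)\,ds$. Here $\chi(s)$ equals $1$ for $s\le0$, equals $1-3s^2+2s^3$ on $[0,1]$, and equals $0$ for $s\ge1$. Its updates are exactly Yang's as long as no positive goodness exceeds $\theta$.

**Wrong-label data.** Take unit vectors $z_1,\dots,z_N$ (the images) with labels $y_k\in\{1,\dots,C\}$, where $C\ge2$ and every class occurs. Fix $\alpha,\beta>0$ with $\alpha^2+\beta^2=1$, and put $x(z,c)=(\alpha z,\beta e_c)$. For each $k$ and each $c\ne y_k$, the list contains the negative $x(z_k,c)$ and one copy of the positive $x(z_k,y_k)$.

**Hybrid data.** Take $N\ge2$ distinct binary images, and present an image $z$ as $(z,1)/\|(z,1)\|$. The images are the positives. For each pair $k<l$, choose a binary mask $\mu$. The negatives are the hybrids $\mu\odot z_k+(1-\mu)\odot z_l$ and $(1-\mu)\odot z_k+\mu\odot z_l$.

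Both constructions are finite versions of those in Hinton (2022).

## 2 Results

**Assumptions:**

1. Every input has norm one.
2. The entries of $W_0$ are independent $\mathcal N(0,2/n)$.
3. (For Theorem 2.) Both $I_+$ and $I_-$ are nonempty, and no positive input is a nonnegative linear combination of negative inputs.

Assumption 3 is necessary for a saturating loss to approach zero. Indeed, $x_i=\sum_j\lambda_jx_j$ with $\lambda_j\ge0$ forces $\|h_i\|\le\sum_j\lambda_j\|h_j\|$.

At initialization, the sparsity of every input tends to $1-1/\sqrt\pi\approx0.436$ as $n\to\infty$. This is the baseline for all that follows.

We start with the setting of Yang (2023), a single step on the linear loss. That paper leaves open why its criterion tends to hold. Define
$$\varphi(\rho)=\rho\Big(\frac12-\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{\pi}\Big),\qquad \Delta(x)=\sum_{j\in I_-}\varphi(x_j\cdot x)-\sum_{i\in I_+}\varphi(x_i\cdot x).$$

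**Theorem 1 (first step).** *Fix a unit vector $x$. Let $h$ and $h'$ be its activations before and after the first full-batch step on the linear loss. There is an absolute constant $A$ with the following property. If $\delta\in(0,1)$ and $\varepsilon:=\eta M+(n\delta)^{-1/2}\le1/A$, then with probability at least $1-\delta$,*
$$\Big|S(h')-S(h)-\frac{2\eta}{\sqrt\pi}\Delta(x)\Big|\le A\,\eta M\varepsilon .$$
*So the change in sparsity has the sign of $\Delta(x)$ once $A\varepsilon<|\Delta(x)|/M$. Moreover:*

*(a) Suppose $I_+=\emptyset$, all $x_j\cdot x\ge0$, and some $x_j\cdot x\in(0,1)$. Then $\Delta(x)>0$.*

*(b) For wrong-label data,*
$$\Delta(x(z,c))=\sum_{k=1}^N\big(C\,\mathbf 1_{y_k=c}-1\big)f(z\cdot z_k),\qquad f(s)=\varphi(\alpha^2s)-\varphi(\alpha^2s+\beta^2).$$
*The function $f$ is strictly increasing on $[0,1]$, and $\sum_c\Delta(x(z,c))=0$.*

Part (a) applies to images with nonnegative pixels. It accounts for Yang's observation that nearly every MNIST image initially satisfies the criterion when goodness is only decreased.

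For balanced classes, part (b) says that $(z,c)$ becomes sparser when class $c$ is more similar to $z$ than average, as measured by $f$. It also says that when a positive becomes sparser, the negatives built from the same image initially become denser on average.

A single step cannot tell us how sparse the layer eventually becomes. For that question, define
$$\mathcal Q=\{w\in\mathbb R^m: w\cdot x_j\le0\ \text{ for all } j\in I_-\},\qquad q=\max_{w\in\mathcal Q}\frac{\#\{i\in I_+:w\cdot x_i>0\}}{|I_+|}.$$
Thus $q$ is the largest fraction of positives on which a neuron can fire while firing on no negative. The next theorem is our main result.

**Theorem 2 (whole training).** *Fix a saturating loss and a training list, under Assumptions 1–3. There is a constant $A$, depending only on the loss and the list, such that for every width $n$ the following holds with probability at least $1-Ae^{-n/A}$.*

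*For every $\eta\in(0,1/A]$, every schedule, and every epoch $t\ge A/\eta$, all positive activations are nonzero and*
$$L(W_t)\le\frac{A}{\eta t},\qquad \sum_{j\in I_-}\|h_j\|^2\le\frac A{\eta t},\qquad \frac1{|I_+|}\sum_{i\in I_+}S(h_i)\ \ge\ 1-\sqrt q-\frac{A}{\sqrt{\eta t}} .$$

The learning rate may be constant in $n$, and Yang's choice $\eta=O(1/n)$ is also covered. For the two standard kinds of negative data, $q$ is small however the images are arranged.

**Theorem 3 (wrong labels and hybrids).**

*(a) Consider wrong-label data in which no image carries two different labels. Then Assumption 3 holds, and $q$ is at most the largest class frequency. For balanced classes, the mean sparsity in Theorem 2 is therefore at least $1-1/\sqrt C-A/\sqrt{\eta t}$.*

*Further, at epoch $t$ partition the neurons into sets $E_1,\dots,E_C$ according to their largest label weight, breaking ties arbitrarily. Under the conditions of Theorem 2, with $A$ enlarged if necessary, each positive activation $h=h(x(z_k,y_k))$ satisfies*
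$$\frac{\sum_{p\notin E_{y_k}}h[p]^2}{\|h\|^2}\le\frac A{\eta t},\qquad S(h)\ge1-\sqrt{\frac{|E_{y_k}|}n}-\frac A{\sqrt{\eta t}} .$$

*(b) Consider hybrid data in which no hybrid equals a training image. Then Assumption 3 holds and $q=1/N$.*

The limiting bound in (a) is about $0.684$ for ten balanced classes and is $0.9$ for a hundred. No clustering or linear separability of the images is needed.

The last theorem shows that the bound is the best one that a small loss can imply, and that Theorem 2 is false without saturation.

**Theorem 4 (limits).**

*(a) Consider wrong-label data with one image per class, all distinct, so that $q=1/C$. If $C$ divides $n$, there are weights with arbitrarily small saturating loss for which every positive has $S=\frac{\sqrt n}{\sqrt n-1}(1-\sqrt q)$.*

*(b) Let $N\ge3$ and $\delta>0$. There is a list in $\mathbb R^4$ satisfying Assumptions 1 and 3, with $|I_+|=|I_-|$ and $q=1/N$, for which the following holds with probability tending to one as $n\to\infty$. Full-batch descent on the uncapped linear loss keeps $|S(h_i)-(1-1/\sqrt\pi)|\le\delta$ for every positive, every $\eta>0$ and every $t$.*

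## 3 Discussion

The results relate to earlier work as follows.

- **Sparsity.** The closest result is that of Yang (2023), which concerns one step and assumes an inequality on the activations. Theorems 2 and 3 give a level of sparsity at all late times from assumptions on the data. For one wide layer, they also prove the class ensembles observed by Tosato et al. (2025). Tang et al. (2026) impose such ensembles through the architecture. We know of no earlier lower bound on the sparsity that forward-forward training reaches.
- **Convergence of forward-forward training.** Wu, Liu and Chen (2026) study deep residual networks. Their guarantees apply while the weights stay in a neighbourhood of initialization. Theorem 2 treats a single layer and has no such restriction.
- **Wide networks.** Chizat and Bach (2018) proved that a wide homogeneous network reaches a global minimum *if its gradient flow converges*. The results of Wojtowytsch (2020) and of Petit, Poon and Peyré (2026) are also conditional. We borrow Chizat and Bach's idea that well-placed neurons grow exponentially at a suboptimal point. We replace their convergence hypothesis by a bound on path length that is uniform in the width (Lemma 2).
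- **Other borrowed ideas.** Lemma 2 combines the talweg method of Kurdyka (1998) and D'Acunto and Kurdyka (2006) with the familiar Carathéodory reduction of wide networks (see Bach, 2017). Analysing a late phase of small loss separately follows Lyu and Li (2020). The growth condition that we verify for minibatches goes back to Solodov (1998) and Tseng (1998).

Several questions remain open.

- Our constant $A$ is not explicit, and the proof may require an enormous width. A polynomial bound would be of real interest. We report no experiments.
- The long-time results concern one layer and its training inputs. Deeper layers and unseen inputs are not covered.
- Negative activations tend to zero, but we do not determine their limiting Hoyer sparsity.
- Theorem 4(a) concerns arbitrary weights of small loss. The weights selected by training may be sparser.

## 4 Proof

**Standard tools.** We use three published results.

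1. *Carathéodory.* A finite sum of vectors in $\mathbb R^D$ is a nonnegative combination of at most $D$ of them.
2. *Hoffman (1952).* For each matrix $P$ there is $H$ such that, for all $w$ and all $b$ with $\{u:Pu\le b\}$ nonempty, the distance from $w$ to this set is at most $H\|(Pw-b)_+\|$. We fix one $H\ge1$ that works for every matrix whose rows form a sublist of $\pm x_1,\dots,\pm x_M$.
3. *O-minimality* (Wilkie, 1996; van den Dries, 1998, Chapters 3, 6 and 7). In the real exponential field, every definable family of nonempty sets has a definable selection. Suppose $u(r,s)$ is a definable real function and each $u(r,\cdot)$ is defined on an interval. Then there is $k$, independent of $r$, such that after removing at most $k$ points, $u(r,\cdot)$ is $C^1$ and monotone on each remaining interval.

**Weight update.** Put $a_i=-\ell_\pm'(g_i)$ for $i\in I_\pm$. Then
$$-\nabla L_i=2a_ih_ix_i^T,\qquad \|\nabla L_i\|=2|a_i|\,\|h_i\|.\tag{3}$$
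We write the initial rows as $\sqrt{2/n}\,\xi_p$, where the $\xi_p$ are independent standard Gaussian vectors.

### 4.1 Proof of Theorem 1

All implicit constants in this subsection are absolute. Here $a_i=\pm1$ on $I_\pm$. Put $\rho_i=x_i\cdot x$. For a standard Gaussian vector $\xi$, let
$$u=\xi\cdot x,\qquad d=2\eta\sum_ia_i\rho_i(\xi\cdot x_i)_+ .$$
By (3), up to the common factor $\sqrt{2/n}$, the pairs $(h[p],h'[p])$ are independent copies of $(u_+,(u+d)_+)$. Define
$$Y_1=(u+d)_+-u_+,\qquad Y_2=(u+d)_+^2-u_+^2 .$$
Since $\|d\|_{L^4}=O(\eta M)$, both variables have $L^2$ norm $O(\eta M)$.

**Neurons that change sign.** We have
$$|Y_1-d\,\mathbf 1_{u>0}|\le|d|\,\mathbf 1_{|u|\le|d|},\qquad |Y_2-2u_+d|\le d^2 .$$
The variable $Z=2\eta\sum_i|\xi\cdot x_i-\rho_iu|$ is independent of $u$, and $|d|\le2\eta M|u|+Z$. For $\eta M\le1/4$, the event $|u|\le|d|$ therefore implies $|u|\le|d|\le2Z$. As $u$ has bounded density,
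$$\mathbb E\big[|d|\,\mathbf 1_{|u|\le|d|}\big]=O(\mathbb EZ^2)=O(\eta^2M^2).$$

**Change of the two norms.** For standard Gaussians $u,v$ with correlation $\rho$,
$$\mathbb E[v_+\mathbf 1_{u>0}]=\frac{1+\rho}{2\sqrt{2\pi}},\qquad \mathbb E[u_+v_+]=\frac\rho4+\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{2\pi}.$$
The first identity follows from $v_+=(v+|v|)/2$ and symmetry. The second is the arc-cosine kernel (Cho and Saul, 2009). Hence
$$\sqrt{2\pi}\,\mathbb EY_1-\mathbb EY_2=2\eta\sum_ia_i\varphi(\rho_i)+O(\eta^2M^2)=-2\eta\Delta(x)+O(\eta^2M^2).\tag{4}$$

**Final step.** Let $\nu=(n\delta)^{-1/2}$. By Chebyshev's inequality, the following hold together with probability at least $1-\delta$:

- The empirical means $(m_1,m_2)$ of $(u_+,u_+^2)$ are within $O(\nu)$ of $(1/\sqrt{2\pi},1/2)$.
- The empirical means of $Y_1$ and $Y_2$ are within $O(\eta M\nu)$ of their expectations.

The ratio in (1) equals $m_1/\sqrt{m_2}$. Its differential at $(1/\sqrt{2\pi},1/2)$ is $(\sqrt{2\pi}\,dm_1-dm_2)/\sqrt\pi$. Taylor's theorem, (4), and $\sqrt n/(\sqrt n-1)=1+O(\nu)$ give the stated estimate.

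Next, $\varphi(0)=\varphi(1)=0$, and on $(0,1)$
$$\varphi''(\rho)=-\frac1\pi\Big(2\arcsin\rho+\frac{\rho}{\sqrt{1-\rho^2}}\Big)<0 .$$
So $\varphi>0$ on $(0,1)$, which proves (a). Strict concavity also shows that $f$ is strictly increasing.

For (b), use $x(z,c)\cdot x(z_k,c')=\alpha^2z\cdot z_k+\beta^2\mathbf 1_{c=c'}$. The inputs built from $z_k$ contribute $(C-1)f(z\cdot z_k)$ to $\Delta$ if $y_k=c$, and $-f(z\cdot z_k)$ otherwise. These contributions sum to zero over $c$. **[Q.E.D.]**

### 4.2 Proof of Theorem 2

Constants in this subsection may depend on the loss and the list. They never depend on $n$, $\eta$ or the schedule.

We first show that gradient flow reaches a small loss (Lemmas 1–3). We then show that minibatch descent follows the flow to that point and keeps converging (Lemmas 4–5). Sparsity is deduced at the end.

**Elementary bounds.** From (2) and convexity,
$$\ell_+(g)\le\ell_+(0)e^{-g/K},\qquad g|\ell_+'(g)|\le\ell_+(0),\qquad |\ell_+'(g+1)|\le\ell_+(g).\tag{5}$$
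Writing $g_-=\sum_{j\in I_-}g_j$, we also have $L_-/K\le g_-\le KL_-$.

The map $W\mapsto h_i$ is 1-Lipschitz. The Jacobian of $h\mapsto2\ell_\pm'(\|h\|^2)h$ has norm at most $6K$, and $2\sqrt g\,\ell_\pm''(g)\le K$. So each $\nabla L_i$ is $6K$-Lipschitz and each $a_i$ is $K$-Lipschitz in $W$.

Put $\Lambda=6KM$. The gradient flow $\dot W(\tau)=-\nabla L(W(\tau))$ with $W(0)=W_0$ exists for all time, and $L$ is nonincreasing along it.

**Lemma 1.** *Let $\bar W$ be obtained by projecting each row of $W$ onto $\mathcal Q$. Then*
$$\|W-\bar W\|\le H\sqrt{g_-},\qquad \sqrt{g_-}\le KH\|\nabla L_-\| .$$

*Proof.* The first bound is Hoffman's inequality, squared and summed over rows. For the second, $\bar Wx_j\le0$ entrywise for $j\in I_-$, so
$$\langle\nabla L_-,W-\bar W\rangle=\sum_{j\in I_-}2\ell_-'(g_j)\langle h_j,Wx_j-\bar Wx_j\rangle\ge2g_-/K .$$
Now apply Cauchy–Schwarz and the first bound. ∎

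**Lemma 2 (path length at any width).** *For every $L_0$ there is $A_0$ such that every gradient flow with $L(W(0))\le L_0$, of any width, satisfies*
$$\int_0^T\|\dot W\|\,d\tau\le A_0\sqrt{\log T}\qquad\text{for all }T\ge e .$$

*Proof.*

**Truncation.** For $r\ge1$, define $L^r$ by replacing $\ell_+(g)$ with $\ell_+(g)\chi(g-r^2)$. This is a $C^1$ function of the weights. By (3) and (5), at every $W$,
$$\|\nabla L^r-\nabla L\|=O\Big(\sup_{g\ge r^2}\sqrt g\,e^{-g/K}\Big)=O\big(e^{-r^2/(2K)}\big).$$
Take $r^2=A_1\log T$, where $A_1\ge\max(1,KL_0)$ is large and independent of $T$. Then
$$\|\nabla L^r-\nabla L\|\le\zeta:=1/T ,\tag{6}$$
and every negative has $g_j\le r^2$ along the flow.

**Compression.** Let $\mathcal B_r$ be the closed ball of radius $2HM^{3/2}r$ about the origin in $\mathbb R^{M^2\times m}$. We claim that for every $W$ on the flow there is $U\in\mathcal B_r$ with
$$L^r(U)=L^r(W),\qquad\|\nabla L^r(U)\|=\|\nabla L^r(W)\|.\tag{7}$$

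By (3), applied to $L^r$, both quantities depend on $W$ only through the Gram matrix
$$\big(\langle h_i,h_j\rangle\big)_{i,j}=\sum_p\big((w_p\cdot x_i)_+(w_p\cdot x_j)_+\big)_{i,j}\in\mathbb R^{M^2}.$$
By Carathéodory's theorem, this is a nonnegative combination of at most $M^2$ of the summands. Multiply the corresponding rows by the square roots of the coefficients, and pad with zero rows. This gives a layer $U'$ of width $M^2$ with the same Gram matrix.

For each row $u'$ of $U'$, impose the following conditions on a vector $u$, for every $i$:

- $u\cdot x_i\le0$ if $u'\cdot x_i\le0$;
- $u\cdot x_i=u'\cdot x_i$ if $0<u'\cdot x_i<2r$;
- $u\cdot x_i\ge2r$ if $u'\cdot x_i\ge2r$.

The vector $u'$ satisfies this system, and the origin violates each condition by at most $2r$. By Hoffman's inequality there is a solution with $\|u\|\le2rH\sqrt M$. These solutions form a matrix $U\in\mathcal B_r$.

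Fix $i$. If all entries of $(U'x_i)_+$ are below $2r$, then $(Ux_i)_+=(U'x_i)_+$. Otherwise both layers give $x_i$ goodness at least $4r^2>r^2+1$. In that case $i$ is positive, and in both layers it contributes nothing to $L^r$ or to its gradient. This proves (7).

**The curve of smallest gradients.** For $s$ in the interval $J_r=L^r(\mathcal B_r)$, let
$$\phi_r(s)=\min\{\|\nabla L^r(U)\|:U\in\mathcal B_r,\ L^r(U)=s\}.$$
The minimum exists by compactness. The sets of minimizers form a definable family in $(r,s)$, so there is a definable selection $U(r,s)$.

Apart from their endpoints, $J_r$ splits into intervals on which every entry of $U(r,\cdot)$ is $C^1$ and monotone. The number of intervals is bounded independently of $r$. On each of them, each of the $M^2m$ entries varies by $O(r)$. Hence $\int_{J_r}\|\partial_sU\|\,ds\le A_2r$, with $A_2$ independent of $r$.

Differentiating $L^r(U(r,s))=s$ gives $1\le\phi_r(s)\|\partial_sU\|$. Therefore
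$$\int_{J_r}\frac{ds}{\phi_r(s)}\le A_2r.\tag{8}$$

**Integration along the flow.** Put $y(\tau)=L^r(W(\tau))$ and $v(\tau)=\|\dot W(\tau)\|$, and let $\psi=1/\max(\phi_r,\zeta)$ on $J_r$. By (6) and (7),
$$y\in J_r,\qquad \phi_r(y)\le v+\zeta,\qquad \dot y\le-v^2+\zeta v .$$

- If $v\ge2\zeta$, then $\dot y\le-v^2/2$ and $\psi(y)\ge2/(3v)$. So $\psi(y)\dot y\le-v/3$.
- If $v<2\zeta$, then $\dot y\le\zeta^2/4$ and $0\le\psi\le1/\zeta$. So $\psi(y)\dot y\le\zeta/4\le\zeta-v/3$.

In both cases $v\le3\zeta-3\psi(y)\dot y$. Since $\psi$ is bounded and Borel and $y$ is $C^1$, substitution and (8) give
$$\int_0^Tv\,d\tau\le3\zeta T-3\int_{y(0)}^{y(T)}\psi(s)\,ds\le3+3A_2r .$$
As $r=\sqrt{A_1\log T}$, the lemma follows. ∎

**Lemma 3 (the flow reaches any positive loss level).** *Let $L_0=M(\ell_+(0)+2K)$. For every $\epsilon>0$ there are $T$ and $A_3$ such that, with probability at least $1-A_3e^{-n/A_3}$, we have $L(W(0))\le L_0$ and $L(W(T))\le\epsilon$.*

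*Proof.*

**A test for small loss.** Suppose that at some $W$ we have $\|\nabla L\|\le\kappa$ and $a_i\le\kappa$ for all $i\in I_+$. By (2), $L_+\le KM\kappa$. By (3) and (5), $\|\nabla L_+\|\le2M\sqrt{\kappa\ell_+(0)}$. Lemma 1 then gives
$$L_-\le K^3H^2\big(\kappa+2M\sqrt{\kappa\ell_+(0)}\big)^2 .$$
Fix $\kappa\in(0,1]$ so small that these bounds imply $L\le\epsilon$.

**Constants.** By Assumption 3 and Farkas' lemma, there are $\gamma\in(0,1]$ and unit vectors $v_i\in\mathcal Q$ with $v_i\cdot x_i\ge\gamma$ for all $i\in I_+$. Put
$$b=2KM,\qquad\delta=\kappa\gamma^2/4,\qquad\lambda=\delta/b,\qquad\rho_\sigma=\tfrac\lambda2e^{-2b\sigma}.$$

There is $\omega>0$, depending only on $m$, such that for $\rho\le1$ every ball of radius $\rho/2$ centred on the unit sphere has Gaussian measure at least $2\omega\rho^m$. Make the following choices, in this order:

1. $b'>0$ such that $\frac\omega2\rho_\sigma^me^{-2b\sigma}\ge e^{-2b'\sigma}$ for all $\sigma\ge1$.
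2. $R\ge e$ such that $2\delta(R-1)\ge b'+1$.
3. An integer $J\ge1$ such that $A_0\sqrt{J\log R}\le\lambda J$.

Set $T=R^J$.

**The good event.** We require two properties of the initialization.

First, every initial goodness is at most 2, so that $L(W(0))\le L_0$. Each $g_i$ is an average of $n$ independent subexponential variables of mean one, so this fails with exponentially small probability.

Second, for each $\sigma\in\{1,R,\dots,R^{J-1}\}$, every ball of radius $\rho_\sigma$ centred on the unit sphere contains at least $\omega\rho_\sigma^mn$ of the $\xi_p$. To obtain this, take a finite $\rho_\sigma/2$-net of the sphere and apply Hoeffding's inequality to the balls of radius $\rho_\sigma/2$ about its points.

Both properties hold with probability at least $1-A_3e^{-n/A_3}$. The rest of the argument is deterministic. Suppose, for a contradiction, that $L(W(T))>\epsilon$.

**A long interval with little movement.** By Lemma 2 and the choice of $J$, there is $\sigma\in\{1,R,\dots,R^{J-1}\}$ with
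$$\int_\sigma^{R\sigma}\|\dot W\|\,d\tau\le\lambda,\qquad\text{and hence}\qquad\sum_k\int_\sigma^{R\sigma}|\dot a_k|\,d\tau\le KM\lambda\le\delta.\tag{9}$$
The interval $[\sigma,R\sigma]$ has duration at least one, so it contains a time $\tau_*$ with $\|\nabla L\|\le\lambda\le\kappa$. The loss at that time exceeds $\epsilon$. By the test above, some $i\in I_+$ has $a_i(\tau_*)>\kappa$.

Define
$$F_\tau(w)=\sum_ka_k(\tau)(w\cdot x_k)_+^2 .$$
Every row obeys $\dot w=\nabla F_\tau(w)$. This vector field is $b$-Lipschitz and positively homogeneous of degree one, and $F_\tau$ is $b$-Lipschitz on the unit ball.

At $v_i$, the terms with $k\in I_-$ vanish and the others are nonnegative. So $F_{\tau_*}(v_i)\ge\kappa\gamma^2=4\delta$, and (9) gives $F_\sigma(v_i)\ge3\delta$.

**Growth of well-placed neurons.** Let $P$ index the nonzero rows whose direction at time $\sigma$ is within $\lambda$ of $v_i$. Let $W_P$ be the corresponding submatrix.

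For such a row, $u=w/\|w\|$ satisfies $F_\sigma(u(\sigma))\ge2\delta$ and $\dot u=(I-uu^T)\nabla F_\tau(u)$. Consequently
$$\frac d{d\tau}F_\tau(u)\ge\|(I-uu^T)\nabla F_\tau(u)\|^2-\sum_k|\dot a_k| .$$
By (9), $F_\tau(u)\ge\delta$ throughout $[\sigma,R\sigma]$. Euler's identity gives $\frac d{d\tau}\log\|w\|=2F_\tau(u)\ge2\delta$. Hence
$$\|W_P(R\sigma)\|\ge e^{2\delta(R-1)\sigma}\|W_P(\sigma)\|\ge e^{(b'+1)\sigma}\|W_P(\sigma)\|.\tag{10}$$

**Enough neurons are well placed.** Let $\Phi:\mathbb R^m\to\mathbb R^m$ be the solution map of $\dot w=\nabla F_\tau(w)$ from time $0$ to time $\sigma$, using the realized coefficients $a_k(\tau)$. It is a positively homogeneous bijection. By Grönwall's inequality, both $\Phi$ and $\Phi^{-1}$ are $e^{b\sigma}$-Lipschitz.

Let $z$ be the unit vector for which $\Phi(z)$ is a positive multiple of $v_i$. Then $\|\Phi(z)\|\ge e^{-b\sigma}$. If $\|\xi-z\|\le\rho_\sigma$, then
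$$\|\Phi(\xi)-\Phi(z)\|\le\tfrac\lambda2\|\Phi(z)\| .$$
So $\Phi(\xi)$ has norm at least $e^{-b\sigma}/2$ and direction within $\lambda$ of $v_i$.

The good event holds for all centres at once, so it applies to this $z$, although $z$ depends on the trajectory. Thus
$$\|W_P(\sigma)\|^2\ge\frac2n\cdot\omega\rho_\sigma^mn\cdot\frac{e^{-2b\sigma}}4\ge e^{-2b'\sigma}.$$
Together with (10), this gives
$$\|W(R\sigma)-W(\sigma)\|\ge\big(e^{(b'+1)\sigma}-1\big)e^{-b'\sigma}\ge e-1>\lambda,$$
which contradicts (9). ∎

For the minibatch analysis, put $\Sigma(W)=\sum_i\|\nabla L_i(W)\|$, and let $\Sigma_\pm$ be the corresponding sums over $I_\pm$. Both $\Sigma$ and $\nabla L$ are $\Lambda$-Lipschitz.

**Lemma 4 (gradients do not cancel at small loss).** *There are $\epsilon_0,g_0>0$ and $B\ge1$ such that $L(W)\le\epsilon_0$ implies*
$$\min_{i\in I_+}g_i\ge g_0,\qquad \max\{L(W),\Sigma(W)\}\le B\|\nabla L(W)\| .$$

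*Proof.* Put $g_0=\ell_+(0)/(2K)$. Choose $\epsilon_0\le\ell_+(0)/2$ so small that $d=H\sqrt{K\epsilon_0}$ satisfies $(1+HM)d\le\sqrt{g_0}/2$. The first claim follows from $\ell_+(g)\ge\ell_+(0)-Kg$.

Let $\bar h_i=(\bar Wx_i)_+$. By Lemma 1, $\|h_i-\bar h_i\|\le d$, so $\bar h_i\ne0$ for $i\in I_+$.

For each $p$, consider the system requiring $u\in\mathcal Q$ and $u\cdot x_i\ge1$ for all $i\in I_+$ with $\bar h_i[p]>0$. A large multiple of $\bar w_p$ solves it. By Hoffman's inequality it has a solution $u_p$ with $\|u_p\|\le H\sqrt M$.

Let $V$ be the matrix with rows $\mu_pu_p$, where
$$\mu_p=\max_{i\in I_+}\frac{\bar h_i[p]}{\|\bar h_i\|}.$$
Since $\sum_p\mu_p^2\le M$, we have $\|V\|\le HM$. For $i\in I_+$,
$$\langle\bar h_i,Vx_i\rangle\ge\sum_p\bar h_i[p]\,\mu_p\ge\|\bar h_i\|,$$
and therefore
$$\langle h_i,Vx_i\rangle\ge\|h_i\|-(1+HM)d\ge\|h_i\|/2 .$$
For $j\in I_-$ we have $\langle h_j,Vx_j\rangle\le0$. By (3), $-\langle\nabla L,V\rangle\ge\Sigma_+/2$. Hence, using Lemma 1 for the second bound,
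$$\Sigma_+\le2HM\|\nabla L\|,\qquad\sqrt{g_-}\le KH(1+2HM)\|\nabla L\| .$$

The second claim now follows from the three inequalities
$$\Sigma_-\le2K\sqrt{Mg_-},\qquad L_-\le K\sqrt{K\epsilon_0}\,\sqrt{g_-},\qquad L_+\le K\sum_{i\in I_+}a_i\le\frac{K\Sigma_+}{2\sqrt{g_0}} .\qquad∎$$

**Lemma 5 (one epoch).** *If $\eta\Lambda\le1/2$, any epoch that starts at $W$ ends at $W-\eta\nabla L(W)+\mathcal E$, where $\|\mathcal E\|\le2\eta^2\Lambda\Sigma(W)$.*

*Proof.* Let $D$ be the largest distance from $W$ to an iterate in the epoch. Each $\nabla L_i$ is evaluated once, at a point within $D$ of $W$. So $D\le\eta\Sigma(W)+\eta\Lambda D$, which gives $D\le2\eta\Sigma(W)$. For the same reason, $\|\mathcal E\|\le\eta\Lambda D$. ∎

**Reaching a small loss.** Apply Lemma 3 with $\epsilon=\epsilon_0/2$ and work on its event. This event does not involve $\eta$ or the schedule.

Along the flow, $\Sigma$ is at most a constant $\Sigma_0$, by (3), (5) and $g_-\le KL_0$. So over a time $\eta$, the flow differs from one full gradient step by at most $\eta^2\Lambda\Sigma_0$. By Lemma 5, the distance $D_t=\|W_t-W(\eta t)\|$ satisfies
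$$D_0=0,\qquad D_{t+1}\le(1+2\eta\Lambda)D_t+3\eta^2\Lambda\Sigma_0 .$$
At $t_0=\lceil T/\eta\rceil$ this gives $D_{t_0}=O(\eta)$. For $\eta$ below a constant,
$$L(W_{t_0})\le\epsilon_0/2+\Sigma_0D_{t_0}+\Lambda D_{t_0}^2/2\le\epsilon_0 .$$

**Convergence.** Assume also that $\eta\le1/(8\Lambda B)$. If $L(W_t)\le\epsilon_0$, Lemmas 4 and 5 give $\|\mathcal E\|\le\frac\eta4\|\nabla L(W_t)\|$. Since $\nabla L$ is $\Lambda$-Lipschitz,
$$L(W_{t+1})\le L(W_t)-\Big(\frac{3\eta}4-\frac{25}{32}\Lambda\eta^2\Big)\|\nabla L(W_t)\|^2\le L(W_t)-\frac\eta{2B^2}L(W_t)^2 .$$
By induction this holds for all $t\ge t_0$. If the loss reaches zero it stays there. Otherwise $1/L(W_t)$ grows by at least $\eta/(2B^2)$ per epoch. For $t\ge2t_0$ we obtain
$$L(W_t)\le\frac{4B^2}{\eta t},\qquad g_-\le\frac{4KB^2}{\eta t},\qquad\min_{i\in I_+}g_i\ge g_0.\tag{11}$$

**Final step.** Take $W=W_t$, and let $n_i$ be the size of the support of $\bar h_i=(\bar Wx_i)_+$. Each row of $\bar W$ lies in $\mathcal Q$, so it fires on at most $q|I_+|$ positives. The mean of $n_i/n$ over $I_+$ is therefore at most $q$.

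Apply Cauchy–Schwarz separately on the support of $\bar h_i$ and on its complement:
$$\|h_i\|_1\le\sqrt{n_i}\,\|h_i\|+\sqrt n\,\|h_i-\bar h_i\| .$$
By (1) and Lemma 1,
$$S(h_i)\ge1-\sqrt{n_i/n}-H\sqrt{g_-/g_0}.$$
Average over $I_+$, use concavity of the square root, and insert (11). Taking $A$ large enough to dominate all the constants above completes the proof. **[Q.E.D.]**

### 4.3 Proof of Theorem 3

**Separation for wrong labels.** Fix $k$ and let $s_k=\max\{z_k\cdot z_l:y_l\ne y_k\}$. Images with different labels are distinct unit vectors, so $s_k<1$.

Define $v_k=(z_k/\alpha,\ b/\beta)$, where $b_{y_k}=-s_k$ and $b_c=-1$ for $c\ne y_k$. Then
$$v_k\cdot x(z_l,c)=z_k\cdot z_l+b_c.\tag{12}$$
This is nonpositive when $c\neq y_k$, and also when $c=y_k\ne y_l$. These two cases include every negative, so $v_k\in\mathcal Q$. On $x(z_k,y_k)$ the value is $1-s_k>0$. Assumption 3 follows.

**One class per neuron.** Suppose the largest label weight of a vector $w$ is at position $c$. Then for every $k$,
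$$w\cdot x(z_k,y_k)\le w\cdot x(z_k,c).\tag{13}$$
If $y_k\ne c$, the input on the right is a negative. So a vector $w\in\mathcal Q$ can fire only on positives of class $c$. This bounds $q$ by the largest class frequency.

Now apply (13) to the rows of $W_t$. For $h=h(x(z_k,y_k))$,
$$\sum_{p\notin E_{y_k}}h[p]^2\le\sum_{c\ne y_k}\sum_{p\in E_c}h(x(z_k,c))[p]^2\le g_- .$$
It follows that $\|h\|_1\le\sqrt{|E_{y_k}|}\,\|h\|+\sqrt{n\,g_-}$. Both inequalities in (a) now follow from (1) and (11).

**Hybrids.** On binary vectors, the function $z\mapsto\frac12-\operatorname{Hamming}(z,z_k)$ is affine and is positive only at $z_k$. Since no hybrid equals $z_k$, Assumption 3 holds.

The two hybrids of $z_k$ and $z_l$ sum to $z_k+z_l$. Hence every $w\in\mathcal Q$ satisfies
$$w\cdot(z_k,1)+w\cdot(z_l,1)\le0\qquad(k\ne l).$$
Such a vector fires on at most one positive, so $q=1/N$. **[Q.E.D.]**

### 4.4 Proof of Theorem 4

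**Part (a).** With one image per class, (12) shows that $v_k$ fires on no training input other than $x(z_k,y_k)$. Take $n/C$ copies of $Rv_k$ as rows, for each $k$. Every negative activation is zero, and every positive activation has $n/C$ equal nonzero entries. This gives the stated sparsity. By (5), the loss tends to zero as $R\to\infty$.

**The data for part (b).** Take a small $\epsilon>0$ with $6\sin\epsilon\le\cos^2\epsilon$. For $k=0,\dots,2N-1$, let
$$p_k=\big(\cos\epsilon,\ \sin\epsilon\cos\tfrac{\pi k}N,\ \sin\epsilon\sin\tfrac{\pi k}N,\ 0\big).$$
The positives are two copies of each $p_k$ with $k$ even. The negatives are the $p_k$ with $k$ odd, together with $N$ copies of $e_4$.

The vector $(-\tan\epsilon\cos\frac\pi N,\cos\frac{\pi k}N,\sin\frac{\pi k}N,0)$ fires only on $p_k$, so Assumption 3 holds. The indices $k$ on which any vector fires form a cyclic interval. An interval with no odd index contains at most one even index. Hence $q=1/N$.

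**Weight update.** The first three coordinates $w=(s,u)\in\mathbb R\times\mathbb R^2$ of a row evolve independently of the fourth. Viewing $p_k$ in $\mathbb R^3$, the update is
$$w\leftarrow w+2\eta\sum_k\mu_k(w\cdot p_k)_+\,p_k,$$
where $\mu_k=2$ for even $k$ and $\mu_k=-1$ for odd $k$. For $N\ge3$,
$$\sum_k\mu_kp_kp_k^T=N\operatorname{diag}\big(\cos^2\epsilon,\tfrac12\sin^2\epsilon,\tfrac12\sin^2\epsilon\big).$$

Put $\lambda=1+2\eta N\cos^2\epsilon$. There are three cases.

- If $s>\|u\|\tan\epsilon$, the row fires on every $p_k$. Then $s$ is multiplied by $\lambda$, and $u$ by $1+\eta N\sin^2\epsilon\le\lambda$. The row stays in this case forever.
- If $s<-\|u\|\tan\epsilon$, the row fires on no $p_k$, and $w$ never moves.
- Otherwise $|w\cdot p_k|\le2\|w\|\sin\epsilon$ for all $k$. The step then has norm at most $12\eta N\|w\|\sin\epsilon\le(\lambda-1)\|w\|$.

In every case the norm grows by a factor of at most $\lambda$. Writing $w^{(t)}$ for the value after $t$ steps and $w^{(0)}=(s_0,u_0)$, we obtain, for all $t$, $k$ and $\eta$,
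$$\big|\lambda^{-t}(w^{(t)}\cdot p_k)_+-(s_0)_+\big|\le2\|w^{(0)}\|\big(\epsilon+\mathbf 1_{|s_0|\le\|u_0\|\tan\epsilon}\big).$$

**Final step.** For a standard Gaussian $w^{(0)}$, the right side has second moment $O(\epsilon)$. Let $h^*=(W_0e_1)_+$. By the law of large numbers, with probability tending to one,
$$\|\lambda^{-t}h_i-h^*\|=O(\sqrt\epsilon)$$
simultaneously for all positives, all $t$ and all $\eta$.

Also $\|h^*\|\to1$ and $\|h^*\|_1/\sqrt n\to1/\sqrt\pi$ in probability. Both $\|\cdot\|$ and $\|\cdot\|_1/\sqrt n$ are 1-Lipschitz, and $S$ is invariant under positive scaling. Choosing $\epsilon$ small in terms of $\delta$ proves (b). **[Q.E.D.]**
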